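# Identifying convolutional dictionaries from two binomial trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many trials $M$ are needed to learn a dictionary from binomial data when the distribution of the codes is unknown. A binomial count carries only $M$ moments of its rate, and the existing recovery guarantee takes $M\to\infty$. We show that convolutional structure can remove this requirement. Suppose the codes are independent, their amplitudes have a continuous component, and the longest filters begin and end with the same value. This covers symmetric filters, and also unconstrained filters over a longer symmetric background of any positive strength. We prove 1) that two trials determine the joint law of the latent rates at any two positions, with no parametric model for the codes, while one trial never does, 2) that for non-Gaussian codes almost every such dictionary is identified exactly from two trials and can be estimated consistently from one long recording, and 3) that a generic dense dictionary with $n$ rows and $s$-sparse codes, $n>2s$, is not identified from any finite number of trials, its ambiguity being $\exp(-M^{n/s+o(1)})$.

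## 1 Introduction

Convolutional dictionary learning (CDL) describes a signal as a sparse sum of shifted filters. Tolooshams et al. (2020) extended it to spike trains and photon counts by treating this sum as the natural parameter of an exponential family, and fitted the model with an unrolled auto-encoder. In their unsupervised applications the filters are the object of scientific interest. It is therefore important to know when the data determine them.

For binomial data, that work suggests that many trials are needed. Its simulations recover the filters for $M>15$. Its recovery theorem, which builds on Nguyen et al. (2019), concerns a dense dictionary with vanishing code amplitudes and $M\to\infty$. The underlying difficulty is that a mixture of binomials reveals only $M$ moments of the mixing law. More examples do not obviously help, because each brings new unknown codes (Neyman & Scott, 1948).

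Results on related latent variable models point the same way. Haberman (2005) found that logistic item response models lose identifiability when the latent law is unrestricted. Cui & Xu (2026) proved that, with $n$ binary coordinates and an unrestricted latent law, identifiability fails at almost every parameter. They bounded the ambiguity by $C\exp(-c\log^2 n)$.

Positive results use other kinds of structure: finitely many hidden states (Allman et al., 2009), real-valued observations with additive noise (Gassiat et al., 2020), or three conditionally independent measurements under injectivity assumptions (Hu & Schennach, 2008). None of these covers a binomial convolutional model with continuous amplitudes. We establish the following.

**Two trials determine the law of the rates.** With $M=2$, the observations take three values. They nevertheless determine the full joint distribution of any two latent rates (Theorem 4.1). The codes may be unbounded and the events may overlap freely. To our knowledge, this is the first exact identification result for the model at a fixed $M$ with nonparametric code laws. The number two is optimal (Proposition 4.4).

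**Exact identification of the dictionary.** For any number of filters and any non-Gaussian code laws satisfying our assumptions, almost every dictionary is identified from two trials (Theorem 4.2). No incoherence or initialization is needed, and a single growing recording gives a consistent estimator (Corollary 4.3).

**A sharp law for dense dictionaries.** For a generic dense dictionary, accuracy $\epsilon$ requires $(\log(1/\epsilon))^{s/n+o(1)}$ trials even with unlimited examples, and that many suffice (Theorem 4.5).

## 2 Problem Formulation

**Convolutional generative model.** Positions range over $\mathbb Z^d$, with $d=1$ for time series and $d=2$ for images. Fix $K\ge2$. Let $\Omega=\{0,\dots,K-1\}^d$ and $L=(K-1,\dots,K-1)$. The filters $h_1,\dots,h_C$ are real and vanish outside $\Omega$. The codes $x^c_t$ are independent over $c$ and $t$, and $x_t^c$ has an unknown law $\rho_c$. Sparsity corresponds to a large atom of $\rho_c$ at zero. With an unknown baseline $b$ and $\sigma(z)=1/(1+e^{-z})$,

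$$\theta_t=b+\sum_{c=1}^C\sum_{k\in\Omega}h_c[k]\,x^c_{t-k},\qquad y_t\mid\theta\sim\mathrm{Binomial}\big(M,\sigma(\theta_t)\big).\tag{1}$$

The $y_t$ are conditionally independent given $\theta$. As in Tolooshams et al. (2020), the $M$ trials share the same codes.

**Dense generative model.** Fix $1\le s<p$, $n>2s$ and $B>0$. The dictionary is $A\in[-1,1]^{n\times p}$. The code $x$ has an unknown law $\rho$ on the vectors in $[-B,B]^p$ with at most $s$ nonzero entries. Given $\theta=Ax$, the counts $y_i\sim\mathrm{Binomial}(M,\sigma(\theta_i))$ are independent.

**Identification.** A quantity is identified if every competing model that gives $y$ the same law assigns it the same value. A tilde marks the objects of a competing model. The error between two filters is the sine of the angle between them, taken to be $1$ if either is zero. The error $\mathrm{err}$ between two dictionaries is the largest filter error, minimized over permutations and, in model (1), over shifts.

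## 3 Transfer operators for two trials

### 3.1 Assumptions

Call a filter *long* if $h_c[0]\,h_c[L]\ne0$. For $d=1$ these are the filters of full length $K$.

- **(A1)** Each $\rho_c$ has an exponential moment: $\int e^{\epsilon|x|}\,d\rho_c<\infty$ for some $\epsilon>0$.
- **(A2)** Every long filter satisfies $h_c[0]=h_c[L]$.
- **(A3)** For some long filter, $\rho_c$ dominates a positive multiple of Lebesgue measure on some interval.

A model is *regular* if it satisfies (A1)–(A3). It is *admissible* if it satisfies (A1) and (A2), and either satisfies (A3) or has bounded codes. Bernoulli–Gaussian and Bernoulli–uniform laws of any sparsity meet the conditions on $\rho_c$.

### 3.2 The construction

Let $u_t=\sum_{c\text{ long}}h_c[0]x^c_t$, and let $\nu$ be its law. By (A2),

$$\theta_t=u_t+u_{t-L}+w_t,\tag{2}$$

where $w_t$ collects the baseline and all other terms.

Consider the positions $t+jL$, $j\in\mathbb Z$. Their windows $t+jL-\Omega$ meet only at the corners of consecutive windows. At such a corner, a filter that is not long contributes to at most one of the two positions. Hence the variables $u_{t+jL}$ and $w_{t+jL}$, $j\in\mathbb Z$, are all independent.

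**The second trial gives a derivative.** For $M\ge2$, set

$$\chi_0(y)=\frac yM,\qquad \chi_1(y)=\frac{y(M-y)}{M(M-1)}.$$

Their conditional means are $\sigma(\theta)$ and $\sigma(\theta)(1-\sigma(\theta))=\sigma'(\theta)$. Put $F(z)=\mathbb E\,\sigma(z+w_0)$. On the complex Hilbert space $H=L^2(\nu)$ define

$$(W_0f)(z)=\int F(z+v)f(v)\,d\nu(v),\qquad (W_1f)(z)=\int F'(z+v)f(v)\,d\nu(v).\tag{3}$$

Both operators are bounded and self-adjoint, and $W_1f$ is the derivative of $W_0f$.

**Overlaps give an inner product.** For a word $a\in\{0,1\}^\ell$, possibly empty, write $W_a=W_{a_1}\cdots W_{a_\ell}$ and

$$\mathsf L_{t,a}=\prod_{j=1}^\ell\chi_{a_j}(y_{t-(j-1)L}),\qquad \mathsf R_{t,a}=\prod_{j=1}^\ell\chi_{a_j}(y_{t+jL}).$$

Given $u_t$, the left and right statistics are independent, and each has conditional mean $(W_a1)(u_t)$. Therefore

$$\mathbb E\,[\mathsf L_{0,a}\mathsf R_{0,a'}]=\langle W_a1,W_{a'}1\rangle_H.\tag{4}$$

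The data thus determine inner products between functions of a hidden variable. This step is an instance of reflection positivity (Osterwalder & Schrader, 1973).

Equation (4) determines the operators only up to a unitary change of basis. Our main lemma shows that a change of basis compatible with both $W_0$ and $W_1$ must preserve every exponential $e^{i\xi z}$ up to a scalar. This forces it to be a translation of the hidden variable.

## 4 Theory for the unsupervised task

All proofs are in the **Appendix**.

### 4.1 Two trials determine the rates

**Theorem 4.1.** *Let $M\ge2$. Suppose a regular model and an admissible model, possibly with different numbers of filters, give $y$ the same law. Then they give $(\theta_0,\theta_t)$ the same law for every $t\in\mathbb Z^d$.*

In particular, all moments of the rate $\sigma(\theta_0)$ are identified, although the law of $y_0$ contains only $M$ of them.

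### 4.2 Two trials determine the dictionary

An *architecture* specifies, for each $c\le C$, a box $\Omega_c\subseteq\Omega$ outside which $h_c$ vanishes, and a possibly empty set of *ties* $h_c[k]=h_c[\bar k]$. Here $\bar k$ is the reflection of $k$ through the center of $\Omega_c$. The ties split $\Omega_c$ into classes of one or two taps. We require at least three classes per filter, and we require the tie $h_c[0]=h_c[L]$ when $\Omega_c=\Omega$.

The dictionaries of an architecture form a linear space. A model of the architecture may also contain finitely many unknown *background* channels. These have Gaussian codes and any filters that satisfy (A2). We count point masses as Gaussian.

**Theorem 4.2.** *Fix an architecture, non-Gaussian laws $\rho_1,\dots,\rho_C$ satisfying (A1), and $M\ge2$. The following holds for Lebesgue-almost every dictionary of the architecture. If a regular model with this dictionary and these code laws gives $y$ the same law as an admissible model of the same architecture, then the two dictionaries agree up to order, scale and shift.*

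The competing dictionary need not be generic, and its code laws are unknown. Three cases illustrate the scope.

- **Symmetric filters**, such as point spread functions. We need $K\ge5$ for time series and $K\ge3$ for images.
- **Asymmetric filters** whose only constraint is $h_c[0]=h_c[L]$, with $K\ge4$.
- **Unconstrained filters** on boxes smaller than $\Omega$, together with a long symmetric Gaussian background of any positive variance. The background then supplies (A3).

For estimation, suppose we observe one recording on $\{1,\dots,N\}^d$. List the events that prescribe finitely many counts as $E_1,E_2,\dots$. Let $\hat p_i$ be the frequency of $E_i$ among its shifts that fit in the recording, or $0$ if none fits.

Let $\mathcal M$ be a set of admissible models of the architecture that is compact under convergence of baselines and filters and weak convergence of code laws. One example is the set of all models without background whose baseline, taps and codes are bounded by a given constant. Let $\hat h$ be the dictionary of a minimizer over $\mathcal M$ of

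$$\sum_{i\ge1}2^{-i}\,\big|\hat p_i-\mathbb P(E_i)\big|.\tag{5}$$

**Corollary 4.3.** *If the true model is as in Theorem 4.2 and lies in $\mathcal M$, then $\mathrm{err}(h,\hat h)\to0$ almost surely as $N\to\infty$, with $M\ge2$ fixed.*

**Proposition 4.4.** *Let $M=1$. For every regular model there is a regular model, with one additional one-tap filter, that has the same law of $y$ and a different law of $\theta_0$.*

### 4.3 Dense dictionaries need unboundedly many trials

For the dense model we assume:

- **(A4)** For every support $S$ of size $s$, the law $\rho$ dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^S$.

Let $r_M(A,\rho)$ be the supremum of $\mathrm{err}(A,\tilde A)$ over all dense models $(\tilde A,\tilde\rho)$ that give $y$ the same law with $M$ trials. The competitor need not satisfy (A4), and its active coefficients may be dependent.

**Theorem 4.5.** *For almost every $A$ and every $\rho$ satisfying (A4), we have $r_M(A,\rho)>0$ for all $M$, and*

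$$r_M(A,\rho)=\exp\big(-M^{\,n/s+o(1)}\big)\qquad\text{as }M\to\infty.$$

The exponent comes from the sufficient statistic $A_S^{\mathsf T}y$. It takes about $M^n$ values in $\mathbb R^s$, which is enough to resolve polynomials of degree about $M^{n/s}$.

The upper bound uses approximate moment conditions, in the sense of Dhaene & Weidner (2023). The connection between Diophantine approximation and polynomials that are small on exponential curves was studied by Coman & Poletsky (2010).

## 5 Conclusion

A large number of trials is not an intrinsic requirement of binomial CDL. Under (A1)–(A3), two trials identify generic filters with unknown non-Gaussian code laws. The information comes from chains of overlapping events. A generic dense dictionary, in contrast, keeps a positive ambiguity at every $M$, and we determined its exponent.

Three questions remain open. We do not know whether (A2) can be removed, since our proof needs the operators (3) to be self-adjoint. Proposition 4.4 leaves open whether one trial identifies the shapes of the filters within a fixed architecture. Finally, we give no convergence rate or efficient algorithm for (5), and we make no claim about the training of any particular auto-encoder.

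---

# Appendix

## A Identification of the rates

### A.1 Definitions

We center all codes and absorb their means into $b$. This changes neither $\theta$ nor the assumptions.

- **(D1)** For real $\xi$, let $e_\xi(z)=e^{i\xi z}$. These are unit vectors that depend continuously on $\xi$ and span a dense subspace of $L^2(\nu)$. Inner products are linear in the first argument.
- **(D2)** The logistic density $\sigma'$ has characteristic function $\pi\xi/\sinh\pi\xi$. Hence
$$F'(z)=\int m(\xi)e^{i\xi z}\,d\xi,\qquad m(\xi)=\frac{\xi}{2\sinh\pi\xi}\,\mathbb E\,e^{i\xi w_0}.\tag{6}$$
We have $m(\xi)=O(e^{-|\xi|})$. By (A1), $m$ is real analytic. Since $m(0)\ne0$, its zeros are isolated.
- **(D3)** The function $\sigma$ is bounded and analytic on the strip $|\operatorname{Im}z|\le\pi/2$. So the formulas (3) define real-analytic functions on $\mathbb R$.
- **(D4)** Under (A3), there are a bounded open interval $I$ and $c_0>0$ with $\nu\ge c_0\,dz$ on $I$. Indeed, this property is preserved by nonzero scaling and by convolution with any probability law.

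### A.2 Rigidity of the transfer operators

**Lemma A.1.** *Consider two models satisfying (A1) and (A2). Suppose $\nu$ satisfies (D4) and the support of $\tilde\nu$ has an accumulation point in $\mathbb R$. Let $U:H\to\tilde H$ be bounded, with $UW_j=\tilde W_jU$ for $j=0,1$. Then $Ue_\xi$ is a scalar multiple of $e_\xi$ for every real $\xi$.*

*Proof.* **Step 1.** We show that $(e_\xi,i\xi e_\xi)$ lies in the closure of

$$\Gamma=\{(\tilde W_0f,\tilde W_1f):f\in\tilde H\}\subset\tilde H\oplus\tilde H.$$

Let $(g_0,g_1)\perp\Gamma$. Self-adjointness gives $\tilde W_0g_0+\tilde W_1g_1=0$ in $\tilde H$. The left side is a real-analytic function that vanishes on the support of $\tilde\nu$, so it vanishes on $\mathbb R$. By (6), its derivative is

$$\int\tilde m(\xi)\big[\langle g_0,e_{-\xi}\rangle+i\xi\langle g_1,e_{-\xi}\rangle\big]e^{i\xi z}\,d\xi.$$

The bracket is continuous and $\tilde m$ has isolated zeros. By Fourier uniqueness, the bracket vanishes for all $\xi$. Replacing $\xi$ by $-\xi$ gives

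$$\langle g_0,e_\xi\rangle+\langle g_1,i\xi e_\xi\rangle=0.$$

Thus $(e_\xi,i\xi e_\xi)\in\Gamma^{\perp\perp}=\overline\Gamma$.

**Step 2.** We compute $U^*e_\xi$ on $I$. Taking adjoints in the hypothesis gives $W_jU^*=U^*\tilde W_j$. By Step 1, choose $f_k$ with $\tilde W_0f_k\to e_\xi$ and $\tilde W_1f_k\to i\xi e_\xi$.

The smooth functions $g_k=W_0U^*f_k$ have derivatives $g_k'=W_1U^*f_k$. Hence

$$g_k\to U^*e_\xi,\qquad g_k'\to i\xi\,U^*e_\xi$$

in $H$. By (D4) these limits also hold in $L^2(I,dz)$. So $U^*e_\xi$ solves $g'=i\xi g$ on $I$ in the sense of distributions, and

$$U^*e_\xi=\gamma(\xi)\,e_\xi\quad\text{Lebesgue-almost everywhere on }I.\tag{7}$$

The scalar function $\gamma$ is bounded and continuous, because $\xi\mapsto U^*e_\xi$ is bounded and continuous in $L^2(I,dz)$.

**Step 3.** Let $\phi$ be continuous with compact support in $I$, and put $\hat\phi(\xi)=\int\phi(z)e^{i\xi z}dz$. By (D4) there is a bounded $f$ with $f\,d\nu=\phi\,dz$. Then $\langle f,e_{-\xi}\rangle=\hat\phi(\xi)$, and (7) gives

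$$\langle Uf,e_{-\xi}\rangle=\langle f,U^*e_{-\xi}\rangle=\overline{\gamma(-\xi)}\,\hat\phi(\xi).$$

By (6), $W_1f=\int m(\xi)\langle f,e_{-\xi}\rangle e_\xi\,d\xi$, and likewise for $\tilde W_1$. Therefore

$$0=UW_1f-\tilde W_1Uf=\int\hat\phi(\xi)R(\xi)\,d\xi,\qquad R(\xi)=m(\xi)\,Ue_\xi-\tilde m(\xi)\overline{\gamma(-\xi)}\,e_\xi.$$

The $\tilde H$-valued function $R$ is continuous and has norm $O(e^{-|\xi|})$. Its Fourier transform $z\mapsto\int e^{i\xi z}R(\xi)\,d\xi$ is therefore real analytic. It vanishes on $I$ because $\phi$ is arbitrary, so it vanishes on $\mathbb R$. Hence $R=0$.

This proves the claim wherever $m(\xi)\ne0$. Continuity extends it to all $\xi$. ∎

**Lemma A.2.** *In a regular model, the vectors $W_a1$ span a dense subspace of $H$.*

*Proof.* Their closed span is invariant under the self-adjoint operators $W_0$ and $W_1$. Its orthogonal projection $P$ therefore commutes with both. Apply Lemma A.1 with the two models equal. It gives $Pe_\xi=\lambda(\xi)e_\xi$, where $\lambda$ is continuous with values in $\{0,1\}$. Since $P1=1$, we have $\lambda\equiv1$. By (D1), $P$ is the identity. ∎

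**Lemma A.3.** *Under the hypotheses of Theorem 4.1, $\nu=\tilde\nu$, and $W_a1=\tilde W_a1$ in $L^2(\nu)$ for every word $a$.*

*Proof.* By (4) and Lemma A.2, the map $W_a1\mapsto\tilde W_a1$ extends to a linear isometry $U:H\to\tilde H$. It satisfies $U1=1$ and $UW_j=\tilde W_jU$.

Since $H$ is infinite-dimensional, $\tilde\nu$ has infinite support. By admissibility, this support is bounded or contains an interval. In both cases it has an accumulation point.

Lemma A.1 now gives $Ue_\xi=\lambda(\xi)e_\xi$, with $\lambda$ continuous, $|\lambda|=1$ and $\lambda(0)=1$. Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $\nu$ and $\tilde\nu$. Since $U$ is an isometry,

$$\varphi(\xi-\eta)=\lambda(\xi)\overline{\lambda(\eta)}\,\tilde\varphi(\xi-\eta).$$

Taking $\eta=0$ gives $\varphi=\lambda\tilde\varphi$. As $\tilde\varphi$ is nonzero near the origin, it follows that $\lambda(\eta+\delta)=\lambda(\eta)\lambda(\delta)$ for all $\eta$ and all small $\delta$. Hence $\lambda(\xi)=e^{i\alpha\xi}$ for a real $\alpha$, and $\nu$ is the translate of $\tilde\nu$ by $\alpha$. Both laws are centered, so $\alpha=0$. Thus $\nu=\tilde\nu$ and $U$ is the identity. ∎

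### A.3 Proof of Theorem 4.1

It suffices to treat $t\ne0$. By stationarity we may replace $t$ by $-t$, so assume that $t$ has a positive coordinate. Then $-L$ lies outside the window $t-\Omega$, and $t$ lies outside the window $-\Omega$. Hence

$$\theta_0=u_{-L}+Z_0,\qquad \theta_t=u_t+Z_1,$$

where $u_{-L}$, $u_t$ and the pair $(Z_0,Z_1)$ are independent.

The statistic $\mathsf L_{-L,a}$ involves only codes at positions that are coordinatewise at most $-L$. The statistic $\mathsf R_{t,a'}$ involves only codes at positions that are coordinatewise at least $t$. These two regions are disjoint. They meet the union of the two windows only at $-L$ and $t$, respectively. At those corners the dependence is only through $u_{-L}$ and $u_t$.

Put $G(z_0,z_1)=\mathbb E[\sigma(z_0+Z_0)\sigma(z_1+Z_1)]$. Conditioning on $u_{-L}$ and $u_t$ gives

$$\mathbb E\big[\mathsf L_{-L,a}\,\chi_0(y_0)\chi_0(y_t)\,\mathsf R_{t,a'}\big]=\iint G(z_0,z_1)\,(W_a1)(z_0)\,(W_{a'}1)(z_1)\,d\nu(z_0)\,d\nu(z_1).$$

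The left side is the same in both models. By Lemmas A.2 and A.3, $G=\tilde G$ almost everywhere for $\nu\otimes\nu$. Both functions are real analytic, so they agree on $I\times I$ and then on $\mathbb R^2$.

The function $G$ is the distribution function of $(\ell_0-Z_0,\ell_1-Z_1)$, where $\ell_0,\ell_1$ are standard logistic variables independent of each other and of $(Z_0,Z_1)$. The logistic characteristic function has no real zeros. So $(Z_0,Z_1)$ has the same law in both models. Adding the independent pair $(u_{-L},u_t)$, whose law is $\nu\otimes\nu$ in both models, completes the proof. ∎

### A.4 Proof of Proposition 4.4

We use the classical self-decomposability of the logistic law. Let the $Z_t$ be independent hyperbolic secant variables, with characteristic function $1/\cosh\pi\xi$, independent of the codes. They are symmetric and satisfy (A1). Let $\ell$ be an independent standard logistic variable. Then $\ell-Z_t$ has the law of $2\ell$, because

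$$\frac{\pi\xi}{\sinh\pi\xi}\cdot\frac1{\cosh\pi\xi}=\frac{2\pi\xi}{\sinh2\pi\xi}.$$

Hence $\mathbb E\,\sigma(2z+Z_t)=\sigma(z)$ for every real $z$. The model $\tilde\theta_t=2\theta_t+Z_t$ therefore has the same one-trial law. It is regular, since a one-tap filter is not long. Finally, $\tilde\theta_0$ has larger variance than $\theta_0$. ∎

## B Identification of the filters

### B.1 Proof of Theorem 4.2

We first separate independent components by their high-order cumulants, as in the classical theory of linear structures (Kagan et al., 1973). We then assemble the filters from pairs of taps.

**Labels.** Let $\kappa_r^c$ be the $r$-th cumulant of $\rho_c$. Marcinkiewicz (1939) proved that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian. With (A1), this shows that each true $\rho_c$ has infinitely many nonzero cumulants.

The *label* of the tap $(c,k)$ is the sequence $(\kappa_r^c\,h_c[k]^r)_{r\ge3}$, where sequences that eventually agree are identified. Tied taps have the same label.

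An *untied pair at lag $t$* is an ordered pair of taps $k,k+t$ in different classes of the same $\Omega_c$. Its *slope* is $h_c[k+t]/h_c[k]$. The set of untied pairs depends only on the architecture.

**Generic properties.** Almost every dictionary satisfies the following.

1. Every tap in every $\Omega_c$ is nonzero, so its label is nonzero.
2. Distinct classes have distinct labels.
3. At each lag, the untied pairs have distinct slopes, none equal to $1$.

The first is clear. If the second fails, two free coordinates $a,a'$ satisfy $\kappa_r^ca^r=\kappa_r^{c'}a'^r$ for some $r$ with $\kappa_r^c\ne0$. This is a countable union of null sets.

For the third, suppose $(k,k+t)$ and $(k',k'+t)$ are different pairs that occupy the same ordered pair of classes. Then $k'=\bar k$ and $k'+t=\overline{k+t}=\bar k-t$, which forces $t=0$. So the slopes at a nonzero lag are distinct nonconstant Laurent monomials in the free coordinates.

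**Matching the pairs.** Background channels have no cumulants of order $r\ge3$. The $r$-th cumulant of $\alpha\theta_0+\beta\theta_t$ is therefore

$$\sum_{c=1}^C\kappa_r^c\sum_{k\in\mathbb Z^d}\big(\alpha h_c[k]+\beta h_c[k+t]\big)^r.$$

By Theorem 4.1, this polynomial in $(\alpha,\beta)$ is the same in both models. For large $r$, the $r$-th powers of finitely many pairwise nonproportional linear forms are linearly independent, by the Vandermonde determinant. So for each real $\lambda$, the two models have the same sum of labels over the taps $(c,k)$ with $h_c[k]\ne0$ and $h_c[k+t]=\lambda h_c[k]$.

Let $\lambda$ be the slope of a true untied pair. Then $\lambda\notin\{0,1\}$, and the true sum is a single nonzero label. The competitor must have a pair with this slope, and that pair is untied.

Both models have the same number of untied pairs at lag $t$, and the true slopes are distinct. Hence the competitor has exactly one untied pair for each true slope, and no others. This bijection preserves the lag, the slope and the first label. It also preserves the second label, which is the first multiplied termwise by $\lambda^r$.

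**Matching the filters.** Every class belongs to an untied pair, so every true label occurs in the competitor. The models have the same number of classes, so each label occurs in exactly one competing class. Two distinct labels form an untied pair exactly when they belong to the same filter. The filters of the two models therefore correspond one-to-one.

Fix two corresponding filters. For each of their labels $j$, let $g_j(z)=\sum_k z^k$, where $k$ ranges over the true class with label $j$ and $z=(z_1,\dots,z_d)$. Define $\tilde g_j$ in the same way. Counting pairs by lag gives

$$g_j(z)\,g_l(1/z)=\tilde g_j(z)\,\tilde g_l(1/z)\qquad(j\ne l).$$

There are at least three labels. So all ratios $\tilde g_j/g_j$ equal one rational function $R$, and $R(z)R(1/z)=1$.

Summing over $j$ gives $\tilde g=Rg$, where $g$ and $\tilde g$ are the generating functions of the two boxes. Hence $g(z)g(1/z)=\tilde g(z)\tilde g(1/z)$. The boxes thus have the same difference set, so they are translates and $R$ is a monomial.

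After this translation, classes with the same label occupy the same positions. Slopes are preserved, so the two filters are proportional. ∎

### B.2 Proof of Corollary 4.3

The field $y$ is stationary and finitely dependent. Hence, almost surely, every $\hat p_i$ converges to the true probability of $E_i$. The objective (5) then tends to zero at the true model, and therefore also at the minimizers.

Each $\mathbb P(E_i)$ is continuous on $\mathcal M$, since it is the mean of a bounded continuous function of the parameters and finitely many codes. So every limit point of the minimizers gives $y$ its true law. By Theorem 4.2 its filters are nonzero multiples of the true ones, up to order and shift. Compactness gives the claim. ∎

## C Dense dictionaries

### C.1 Definitions and lemmas

In this section $c,C>0$ denote constants that do not depend on $M$ or on the scale parameter $m$. Put $\tau=n/s-1$ and $\Theta=[-sB,sB]^n$. Every competing $\theta$ lies in $\Theta$. For $|S|=s$, let $V_S$ be the column space of $A_S$.

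Almost every $A$ is interior to $[-1,1]^{n\times p}$ and has every set of at most $2s$ columns linearly independent. We assume both properties. The binomial probabilities are

$$P_\theta(y)=\frac{e^{\langle y,\theta\rangle}}{Z(\theta)}\prod_i\binom M{y_i},\qquad Z(\theta)=\prod_i(1+e^{\theta_i})^M.\tag{8}$$

The first lemma is a standard transference argument (Cassels, 1957).

**Lemma C.1.** *For almost every $A$, every $S$, every $\varepsilon>0$ and all large $m$:*

1. *$\|A_S^{\mathsf T}k\|_\infty\ge m^{-\tau-\varepsilon}$ for all $k\in\mathbb Z^n$ with $0<\|k\|_\infty\le m$.*
2. *For every $v\in\mathbb R^n$ there is $k\in\mathbb Z^n$ with $\|k-v\|_\infty\le m$ and $\|A_S^{\mathsf T}(k-v)\|_\infty\le m^{-\tau+\varepsilon}$.*

*Proof.* For uniformly random $A$ and fixed $k\ne0$, we have $\mathbb P(\|A_S^{\mathsf T}k\|_\infty\le\delta)\le(\delta/\|k\|_\infty)^s$. With $\delta=\|k\|_\infty^{-\tau-\varepsilon/2}$ these probabilities are summable over $k$. Also $A_S^{\mathsf T}k\ne0$ almost surely. The Borel–Cantelli lemma gives part 1.

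By part 1, the convex body

$$\mathcal K=\{v:\|v\|_\infty\le m,\ \|A_S^{\mathsf T}v\|_\infty\le\tfrac12m^{-\tau-\varepsilon}\}$$

contains no nonzero lattice point. Its volume is at least $cm^{-s\varepsilon}$. Minkowski's second theorem states that its successive minima satisfy $\lambda_1\cdots\lambda_n\operatorname{vol}\mathcal K\le2^n$. Since $\lambda_1\ge1$, we get $\lambda_n\le Cm^{s\varepsilon}$.

Expand $v$ in $n$ independent lattice vectors from $\lambda_n\mathcal K$ and round the coefficients. This gives $k-v\in Cm^{s\varepsilon}\mathcal K$. Since $\varepsilon$ is arbitrary, part 2 follows after rescaling $m$. ∎

**Lemma C.2.** *Let $\Lambda\subset[-2r,2r]^s$ be finite, with every point of $[-r,r]^s$ within sup-distance $\delta$ of $\Lambda$. Let $D\ge1$ be an integer with $\eta=6sD\delta/r<1$. There are real weights $c_\lambda$ such that*

$$\sum_\lambda c_\lambda f(\lambda)=f(0)\ \text{ whenever }\deg f\le D,\qquad \sum_\lambda|c_\lambda|\,e^{D\|\lambda\|_2^2/(2r^2)}\le\frac1{1-\eta}.$$

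*Proof.* Let $\omega(t)=\prod_j\operatorname{sinc}(3t_j/r)^{2D}$, where $\operatorname{sinc}z=\sin z/z$. For a nonzero polynomial $f$ of degree at most $D$, the function $g=f\omega$ tends to zero at infinity.

We claim that $|g|$ attains its maximum in $[-r,r]^s$. On a line parallel to the $j$-th axis, write $g=q(z)\operatorname{sinc}(z)^{2D}$ with $z=3t_j/r$ and $\deg q\le D$. Then $|q|\le(\sin1)^{-2D}\|g\|_\infty$ on $[-1,1]$. Chebyshev's bound $|q(z)|\le(2|z|)^D\max_{[-1,1]}|q|$ gives, for $|z|\ge3$,

$$|g|\le\Big(\frac2{3\sin^21}\Big)^D\|g\|_\infty<\|g\|_\infty.$$

This proves the claim.

Bernstein's inequality states that an entire function of exponential type $a$, bounded on $\mathbb R$, satisfies $\|g'\|_\infty\le a\|g\|_\infty$ (Boas, 1954). Here $a=6D/r$ in each variable. Therefore

$$\max_\Lambda|f\omega|\ge(1-\eta)\|g\|_\infty\ge(1-\eta)|f(0)|.$$

By the Hahn–Banach theorem, there are $b_\lambda$ with $\sum|b_\lambda|\le1/(1-\eta)$ and $f(0)=\sum b_\lambda\omega(\lambda)f(\lambda)$ for all such $f$. Set $c_\lambda=b_\lambda\omega(\lambda)$ and use $|\operatorname{sinc}z|\le e^{-z^2/36}$ for $|z|\le6$. ∎

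**Lemma C.3.** *Fix $\varepsilon>0$ with $n/s-2\varepsilon>2$, and let $D=\lfloor m^{n/s-2\varepsilon}\rfloor$. For large $m$ and each $S$ there is a linear combination $q_S$ of the functions $e^{\langle k,\theta\rangle}$, with $k\in\mathbb Z^n$ and $\|k\|_\infty\le4m$, such that on $\Theta$*

$$0\le q_S\le e^{Cm},\qquad q_S\le Ce^{-2D}\ \text{ on }V_S,\qquad \sqrt{q_S(\theta)}\ge c\operatorname{dist}(\theta,V_S)-e^{-D}.$$

*Proof.* Let $g$ range over an orthonormal basis of $V_S^\perp$ and its negatives. Consider the lattice points $k$ with

$$\|k+mg\|_2\le m/(2\sqrt n).\tag{9}$$

Take $r=cm$ with $c$ small. For $t\in[-r,r]^s$, apply part 2 of Lemma C.1, at a small multiple of the scale $m$, to the vector $-mg+A_S(A_S^{\mathsf T}A_S)^{-1}t$. This shows that the points $A_S^{\mathsf T}k$ with $k$ satisfying (9) come within $\delta=Cm^{-\tau+\varepsilon}$ of every such $t$. Keep those that lie in $[-2r,2r]^s$. Since $D\delta/r\to0$, Lemma C.2 gives weights $c_k$ with $\eta=o(1)$.

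Write $\theta\in\Theta$ as $A_Sz+v$ with $v\perp V_S$. Both $z$ and $v$ are bounded. Put $c_k(z)=c_ke^{\langle A_S^{\mathsf T}k,z\rangle}$. Uniformly in $z$,

$$\Big|\sum_kc_k(z)-1\Big|\le e^{-D},\qquad \sum_k|c_k(z)|\le\frac{e^{r^2\|z\|_2^2/(2D)}}{1-\eta}=1+o(1).\tag{10}$$

The first bound holds because the degree-$D$ Taylor remainder of $e^{\langle\cdot,z\rangle}$ on the nodes is at most $e^{Cm}(Cm)^{D+1}/(D+1)!$. The second follows by completing the square, since $D/r^2\to\infty$. Together they show that the negative $c_k(z)$ have total mass $o(1)$.

Define $f_g(\theta)=1-\sum_kc_ke^{\langle k,\theta\rangle}$. By (10), it is within $e^{-D}$ of

$$\sum_kc_k(z)\big(1-e^{\langle k,v\rangle}\big).$$

This sum is zero when $v=0$. Otherwise choose $g$ with $\langle g,v\rangle\ge\|v\|_2/\sqrt n$. By (9),

$$\frac{m\|v\|_2}{2\sqrt n}\le-\langle k,v\rangle\le2m\|v\|_2.$$

Let $\beta=1-e^{-2m\|v\|_2}$, so that $\beta\ge c\|v\|_2$. By concavity, each factor $1-e^{\langle k,v\rangle}$ lies in $[\beta/(4\sqrt n),\beta]$. The sum is therefore at least $\beta/(8\sqrt n)$ for large $m$. The function $q_S=\sum_gf_g^2$ has all the stated properties. ∎

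### C.2 Upper bound in Theorem 4.5

Let $N_s=\binom ps$, $m=\lfloor M/(8N_s)\rfloor$ and $q=\prod_Sq_S$. By (8), the function

$$q(\theta)\,e^{4N_sm\sum_i\theta_i}/Z(\theta)$$

is a linear combination of the $P_\theta(y)$. It therefore has the same mean under the true model and any competitor with the same $M$-trial law. It differs from $q$ by a factor between $e^{-CM}$ and $e^{CM}$.

Under the true model, $\theta$ always lies in some $V_S$. So the competitor satisfies $\tilde{\mathbb E}\,q\le e^{CM-2D}\le e^{-D}$ for large $M$. Put $\epsilon_M=e^{-D/(4N_s)}$. Markov's inequality and Lemma C.3 give

$$\tilde{\mathbb P}\Big(\operatorname{dist}\big(\theta,\textstyle\bigcup_SV_S\big)\ge\epsilon_M\Big)\le Ce^{-D/2}.\tag{11}$$

We deduce that $r_M=O(\epsilon_M)$. Suppose instead that there are competitors $(\tilde A_M,\tilde\rho_M)$ with $\mathrm{err}(A,\tilde A_M)/\epsilon_M\to\infty$ along a sequence $M\to\infty$. Split $\tilde\rho_M=\sum_T\tilde\rho_{M,T}$ into nonnegative measures carried by $\mathbb R^T$, $|T|=s$. Pass to a subsequence along which $\tilde A_M\to\tilde A$ and $\tilde\rho_{M,T}\to\tilde\rho_T$ weakly. In the limit, all mixed moments of the $\sigma(\theta_i)$ equal the true ones. So the limiting law of $\theta$ is the true law.

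Fix $S$. By (A4), the support of this law contains a relatively open set $O\subset V_S$ at positive distance from every other $V_{S'}$. The finitely many sets $\tilde A(\operatorname{supp}\tilde\rho_T)$ cover $O$. Hence, for some $T$, there are $x_1,\dots,x_s\in\operatorname{supp}\tilde\rho_T$ whose images lie in $O$ and form a basis of $V_S$.

Small fixed neighborhoods of the $x_i$ have $\tilde\rho_{M,T}$-mass bounded below. By (11), each contains a point that $\tilde A_M$ maps within $\epsilon_M$ of $V_S$. These points form a uniformly well-conditioned basis of $\mathbb R^T$. So every column of $\tilde A_M$ indexed by $T$ is within $O(\epsilon_M)$ of $V_S$.

We pass from subspaces to columns by intersecting them, as in Garfinkle & Hillar (2019). The column space of $\tilde A_T$ is $V_S$. So $S\mapsto T$ is injective, hence bijective. Each column of $\tilde A$ is then nonzero and lies in $\binom{p-1}{s-1}$ of the spaces $V_S$.

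Since $s$-sparse representations in $A$ are unique, the intersection of these spaces is spanned by the columns common to all their supports. There is exactly one such column, because two would allow only $\binom{p-2}{s-2}$ supports. Different columns of $\tilde A$ give different families of supports, and thus different columns of $A$.

The distance to an intersection of fixed subspaces is at most a constant times the largest distance to one of them. So $\mathrm{err}(A,\tilde A_M)=O(\epsilon_M)$, a contradiction. As $\varepsilon$ is arbitrary, $r_M\le\exp(-M^{n/s-o(1)})$. ∎

### C.3 Lower bound in Theorem 4.5

Fix $\varepsilon>0$, a support $S$, and a cube $Q\subset\mathbb R^S$ on which $\rho\ge c\,dx$. Put $\zeta=\exp(-M^{n/s+3\varepsilon})$. Obtain $\tilde A$ by moving one column of $A$ a distance $\zeta$ orthogonally to itself. For large $M$, $\tilde A$ is an allowed dictionary and $\mathrm{err}(A,\tilde A)\ge c\zeta$. We offset this change by modifying $\rho$ on $Q$.

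**Interpolation.** The points $t_y=\tilde A_S^{\mathsf T}y$, for $y\in\{0,\dots,M\}^n$, lie in the box $[-nM,nM]^s$. Its diameter is $R=2\sqrt s\,nM$. By Lemma C.1, the points are separated by at least $\delta=\frac12M^{-\tau-\varepsilon}$.

Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil M^{n/s+2\varepsilon}\rceil$, and set

$$\ell_y(t)=\frac{T_k\big(1+(\delta^2-\|t-t_y\|_2^2)/R^2\big)}{T_k(1+\delta^2/R^2)}.$$

Then $\ell_y(t_y)=1$ and $|\ell_y|\le1$ on the box. At every other node,

$$|\ell_y|\le2(1+\delta/R)^{-k}\le\tfrac12(M+1)^{-n}.$$

The matrix $(\ell_y(t_{y'}))$ is therefore diagonally dominant. So any values $\beta_y$ are interpolated at the $t_y$ by a polynomial $f$ of degree at most $D=2k$, with $|f|\le2(M+1)^n\max_y|\beta_y|$ on the box. Expanding $f$ in Chebyshev polynomials on $[-1,1]^s$ shows that its monomial coefficients have absolute sum at most $C^D\max_y|\beta_y|$.

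**The correction.** Let $\psi$ be the density of a sum of $D+2$ independent uniform vectors on cubes of side $c/D$, translated so that it is supported in $Q$. Its derivatives of order at most $D$ are continuous and bounded by $(CD)^{D+s}$. Define

$$g(x)=Z(\tilde A_Sx)\,\big(f(-\partial)\psi\big)(x).$$

By (8) and integration by parts,

$$\int P_{\tilde A_Sx}(y)\,g(x)\,dx=f(t_y)\,\prod_i\binom M{y_i}\int e^{\langle t_y,x\rangle}\psi(x)\,dx.$$

The factor multiplying $f(t_y)$ is at least $e^{-CM}$. Choose $\beta_y=f(t_y)$ so that the right side equals

$$\int\big(P_{Ax}(y)-P_{\tilde Ax}(y)\big)\,d\rho(x),$$

which is $O(M\zeta)$. Then $\|g\|_\infty\le e^{CD\log D}\zeta\to0$. Summing over $y$ shows that $\int g=0$.

For large $M$, the measure $\tilde\rho=\rho+g\,dx$ is thus a probability law on the allowed sparse vectors. The model $(\tilde A,\tilde\rho)$ has exactly the same $M$-trial law as $(A,\rho)$. Hence $r_M\ge\exp(-M^{n/s+o(1)})$.

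Finally, the law with $M+1$ trials determines the law with $M$ trials. So $r_M$ is nonincreasing in $M$, and it is positive for every $M$. ∎
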